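# The Size of the Boosted Spline Model for Financial Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spline-GARCH algorithm of Audrino and Bühlmann evaluates each new B-spline at the lagged volatility of the current fit. We ask which model this feedback generates from a fixed dictionary, and how large that model is. For stationary returns whose values are separated by the dictionary, the fits are dense in a varying-coefficient class with arbitrary dependence on all lags beyond the first. If the sum of the absolute step lengths is bounded, their metric entropy is nevertheless $O(\varepsilon^{-2/3}\log(1/\varepsilon))$, whatever the number of iterations. For sub-Gaussian innovations and a fixed start with bounded error, this gives an oracle inequality of order $(\log T/T)^{3/4}$. For a fixed Gaussian GARCH(1,1) start, generic knots reaching into the range of its variance, and a small bound on the steps, we find the exact orders up to logarithms. The minimax risk is then $T^{-4/5}$, and the likelihood ratio statistic has mean of order $T^{1/5}$.

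**Keywords:** Boosting; B-splines; GARCH model; Lasso; Metric entropy; Minimax rate; Volatility

## 1 Introduction

Flexible volatility models are harder to analyse than flexible regression models, because one predictor, the lagged conditional variance, is itself a product of the fit. Bühlmann and McNeil (2002) handled this by repeated smoothing. Convergence rates for nonparametric GARCH models were obtained by Meister and Kreiss (2016). Recently, Deng et al. (2026) showed that an iterated neural estimator is nearly minimax for contractive recursions, at a rate that deteriorates with the number of lags.

Audrino and Bühlmann (2009), henceforth AB, took a different route. They begin with a GARCH(1,1) fit and repeatedly add a multiple of one of $K$ bivariate B-splines. They view the result as a regularized fit with $K$ spline coefficients, and they relate it to the Lasso. However, their up-date rule (3.4) inserts the *current* fit into the next basis function. Two steps along the same spline therefore cannot be merged, and the order of the steps matters. AB's consistency theorem concerns an ARCH($p$) model in which this feedback is absent.

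We ask what the rule with feedback can produce, and how many degrees of freedom it has. We keep AB's up-date and their choice of splines, which are quadratic in the return and piecewise linear in the variance. The knots and the starting model are held fixed. There are three answers.

First, the model is infinite-dimensional. For stationary returns separated by the dictionary, we identify its closure exactly. It consists of the start plus a spline in the last return whose coefficients are arbitrary functions of the earlier past. The variance knots have no influence on this class.

Second, the analogue of the Lasso constraint set is small. Although its elements can involve any number of lags, it admits an oracle inequality of order $(\log T/T)^{3/4}$. We need sub-Gaussian innovations and a start with bounded error, but no stationarity, mixing or contraction.

Third, the constraint set is not parametric, however small its radius. For a Gaussian GARCH(1,1) start, mild conditions on the knots and a small radius, it has $T^{1/5}$ effective degrees of freedom and minimax risk $T^{-4/5}$, up to logarithms. The latter is the rate for a *univariate* regression function whose derivative has bounded variation (Mammen and van de Geer, 1997).

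The closest work on the first answer comes from deep learning. Cuchiero et al. (2020) showed that five fixed vector fields can interpolate any finite training set. Li et al. (2022) proved universality of narrow residual convolutional networks on a fixed periodic grid, with free filters and biases in each layer. Here the dictionary is prescribed, each layer has one real parameter, and the input is an infinite past. Our proof uses the saturation method of control theory (Jurdjevic and Kupka, 1985). For boosting with learners that read the current prediction, Ye and Li (2026) describe the limit through the span of the accumulated directions, and note that this span can exceed the class of learners.

For the other two answers, a direct discretization of the steps gives entropy of order $\varepsilon^{-1}$, up to a logarithm. We lower the exponent to $2/3$, and to the optimal value $1/2$ under a small-ball condition. The argument adapts Maurey's sampling method (Pisier, 1981) to compositions. Local and moment-preserving versions of that method are known for convex hulls (Bourgain and Lindenstrauss, 1988; Makovoz, 1996; Siegel and Xu, 2024), and randomization is known to gain half an order for differential equations (Heinrich and Milla, 2008). We are not aware of an earlier description of the range of AB's rule, or of its entropy or minimax rate.

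## 2 The model

We take the conditional mean to be zero and write

$$X_t=\sigma_tZ_t,\qquad g_*(t)=\log\sigma_t^2. \tag{2.1}$$

Here $\sigma_t$ is $\mathcal F_{t-1}$-measurable for a filtration $(\mathcal F_t)$. The $Z_t$ are adapted and identically distributed, with mean zero and variance one, and $Z_t$ is independent of $\mathcal F_{t-1}$. The sample is $X_1,\dots,X_T$. Values at times $t\le0$ are regarded as given and may be a fixed padding.

The *start* is a predictable sequence $g_0(t)$. The main example is the GARCH(1,1) start

$$e^{g_0(t)}=v(t)=\omega+\alpha X_{t-1}^2+\gamma v(t-1),\qquad \omega,\alpha>0,\quad 0<\gamma<1, \tag{2.2}$$

with fixed parameters. It need not generate the data.

The dictionary has two factors.

- The functions $a_1,\dots,a_{k_1}$ are quadratic B-splines with simple interior knots, evaluated at $\tau(x)$. The map $\tau$ sends $\mathbb R$ into the knot range. It is nondecreasing, Lipschitz, and equal to the identity near zero. Clipping at the boundary knots is one choice, and a strictly increasing map is another.
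- The functions $c_1,\dots,c_{k_2}$, with $k_2\ge3$, are given by $c_j(y)=B_j(e^y)$. The $B_j$ are the linear B-splines with knots $e^{\kappa_1}<\dots<e^{\kappa_{k_2}}$, continued as constants outside this range.

Both families are nonnegative and sum to one. Put $K=k_1k_2$ and $\mathcal K=\{\kappa_1,\dots,\kappa_{k_2}\}$. Let $\Lambda\ge1$ bound all $|c_j'|$ and $|c_j''|$ outside $\mathcal K$. For $d=(i,j)$ and $\xi\in\mathbb R^K$, define

$$V_d(g)(t)=a_i(X_{t-1})\,c_j(g(t-1)),\qquad V_\xi=\sum_d\xi_dV_d .$$

AB's up-date, with the shrinkage factor absorbed into $\beta_m$, is

$$g_m=g_{m-1}+\beta_mV_{d_m}(g_{m-1}),\qquad m=1,\dots,M. \tag{2.3}$$

Already at $m=2$, the argument of $c_j$ contains the term $\beta_1V_{d_1}(g_0)(t-1)$. The first step thus moves the knots of the second, by an amount that depends on $X_{t-2}$.

We call $\sum_m|\beta_m|$ the *budget*, and set

$$\mathcal G(L)=\Big\{g_M:\ M\ge0,\ \sum_{m=1}^M|\beta_m|\le L\Big\},\qquad \mathcal G=\bigcup_{L>0}\mathcal G(L).$$

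All choices of $d_m$ and $\beta_m$ are allowed, so $\mathcal G$ contains the output of every selection, shrinkage and stopping rule. If the regressors were frozen at $V_d(g_0)$, then $\mathcal G(L)$ would be the usual $K$-dimensional Lasso constraint set.

An element of $\mathcal G$ is a rule that can be applied to any input $(X,g_0)$. We write $\|\cdot\|_\infty$ for the supremum over all inputs and times, so $\|g-g_0\|_\infty\le L$ on $\mathcal G(L)$. We also put $\|h\|_T^2=T^{-1}\sum_{t=1}^Th(t)^2$ and, for stationary inputs, $\|h\|_2^2=\mathbb E[h(0)^2]$.

## 3 The up-date rule and its properties

### 3.1 The range of the algorithm

We begin without a bound on the budget, under the following assumption.

**(A1)** The process $(X_t)_{t\in\mathbb Z}$ is strictly stationary, $g_0(t)$ is a time-invariant function of $X_{t-1},X_{t-2},\dots$, and $\tau$ is one-to-one on the support of $X_t$.

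Let $\mathcal H$ be the $\|\cdot\|_2$-closure of the set of processes

$$\sum_{i=1}^{k_1}a_i(X_{t-1})\,\phi_i(X_{t-2},X_{t-3},\dots),$$

where the $\phi_i$ are arbitrary square-integrable functions.

**Theorem 1.** *Under (A1), the $\|\cdot\|_2$-closure of $\mathcal G$ is $g_0+\mathcal H$.*

A proof is given in Appendix A. The only approximation error left is that of a univariate spline in the last return. In particular, three variance knots give the same closure as any finer mesh. With a constant start, the closure contains AB's tensor-product ARCH($p$) models, built from the $a_i$, for all $p$ at once.

### 3.2 Connections to penalized maximum likelihood

We now bound the budget. The sharp results require that the fits do not concentrate at the variance knots.

**(A2)** There is $C_0<\infty$ such that, for all $g\in\mathcal G(L)$, $t\ge3$ and $\delta>0$,

$$\mathbb P\big(\operatorname{dist}(g(t),\mathcal K)\le\delta\mid\mathcal F_{t-3}\big)\le C_0\delta .$$

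**Proposition 1.** *(a) Let the start be (2.2), and suppose that*

$$\omega+\gamma e^{\kappa}\ne e^{\kappa'}\quad\text{for all }\kappa,\kappa'\in\mathcal K. \tag{3.1}$$

*There is $L_0>0$, depending only on the dictionary and $(\omega,\alpha,\gamma)$, with the following property. If the conditional densities of $X_t$ given $\mathcal F_{t-1}$, $t\ge1$, are uniformly bounded, then (A2) holds for $L\le L_0$.*

*(b) If $g_0(t)$ has a uniformly bounded conditional density given $\mathcal F_{t-2}$ and $X_{t-1}$, then (A2) holds for every $L$.*

The proof is in Appendix B. Condition (3.1) excludes only a null set of knot positions. Part (b) concerns starts that use information beyond daily returns, such as a realized variance.

Let $N(\varepsilon,L)$ be the least number of $\|\cdot\|_2$-balls of radius $\varepsilon$ that cover $\mathcal G(L)$.

**Theorem 2.** *Let $(X_t,g_0(t))$ be strictly stationary and let $L>0$. There are constants $c,C>0$ such that the following hold for all small $\varepsilon$.*

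*(i) Without further assumptions, $\log N(\varepsilon,L)\le C\varepsilon^{-2/3}\log(1/\varepsilon)$.*

*(ii) Under (A2), $\log N(\varepsilon,L)\le C\varepsilon^{-1/2}\log(1/\varepsilon)$.*

*(iii) If $g_0(t)$ has a density bounded away from zero on a left neighbourhood of $\kappa_{k_2}$, then $\log N(\varepsilon,L)\ge c\,\varepsilon^{-1/2}$.*

The proof is in Appendix C. With frozen regressors, the entropy would be $O(\log(1/\varepsilon))$. The lower bound arises because the algorithm can raise the whole fit, make a small correction, and lower the fit again. A fixed knot then acts as a movable one. The upper bound says that all the additional lags do not increase the exponent beyond that of this one-dimensional effect.

### 3.3 Asymptotics

For estimation we assume the following.

**(A3)** The innovations in (2.1) are sub-Gaussian, and $|g_*(t)-g_0(t)|\le A$ for $t\ge1$.

Write $\bar g$ for $g$ truncated to $[g_0-A,g_0+A]$. Truncation has no effect if $L\le A$. With the loss $\lambda(x,g)=(g+x^2e^{-g})/2$, define

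$$\hat R(g)=\frac1T\sum_{t=1}^T\big\{\lambda(X_t,\bar g(t))-\lambda(X_t,g_*(t))\big\},$$

$$R(g)=\frac1{2T}\sum_{t=1}^T\big\{h(t)+e^{-h(t)}-1\big\},\qquad h=\bar g-g_* .$$

Thus $R$ is the average conditional excess loss over the sample. It lies between two multiples of $\|\bar g-g_*\|_T^2$, with factors depending only on $A$. Let $\hat g$ minimize $\hat R$ over $\mathcal G(L)$ to within $1/T$. This estimator is the counterpart of the Lasso for the rule (2.3).

**Theorem 3.** *Assume (A3) and fix $\eta\in(0,1)$. Put $r_T=(\log T/T)^{3/4}$, or $r_T=(\log T/T)^{4/5}$ if (A2) also holds. For all large $T$, with probability at least $1-T^{-2}$,*

$$|\hat R(g)-R(g)|\le\eta R(g)+Cr_T\quad\text{for all }g\in\mathcal G(L), \tag{3.2}$$

$$R(\hat g)\le\frac{1+\eta}{1-\eta}\inf_{g\in\mathcal G(L)}R(g)+Cr_T. \tag{3.3}$$

*The constant $C$ depends only on $L$, $A$, $\eta$, the dictionary, the law of $Z_t$ and, in the second case, $C_0$. In the first case, $C\le e^{C'(1+L)}$, where $C'$ and the threshold for $T$ do not depend on $L$.*

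The proof is in Appendix D. Inequality (3.2) applies to AB's greedy iterates as long as their budget is at most $L$. It bounds their overfitting independently of the number of iterations and the shrinkage factor. Combining (3.3) with Theorem 1 gives consistency on the whole range of the algorithm.

**Corollary 1.** *Assume (A1) and (A3). Suppose that the returns are ergodic and generate the filtration. If $L=L_T\to\infty$ and $L_T=o(\log T)$, then almost surely*

$$\limsup_{T\to\infty}R(\hat g)\le C_A\inf_{h\in\mathcal H}\|g_*-g_0-h\|_2^2,$$

*where $C_A$ depends only on $A$.*

Finally, we turn to optimality. Let $X_t=0$ for $t\le0$. Let $\mathbb P_g$ be the law of the sample when $X_t=e^{g(t)/2}Z_t$ with standard normal $Z_t$, and let $\ell(g)$ be the log-likelihood. Define

$$\mathcal M_T=\inf_{\tilde g}\sup_{g\in\mathcal G(L)}\mathbb E_g\|\tilde g-g\|_T^2,\qquad \mathcal D_T=\mathbb E_{g_0}\Big[\sup_{g\in\mathcal G(L)}2\{\ell(g)-\ell(g_0)\}\Big],$$

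where the infimum is over all estimators. In a regular model with $K$ parameters, the statistic in $\mathcal D_T$ is asymptotically $\chi^2_K$. We therefore read $\mathcal D_T$ as the effective degrees of freedom.

**Theorem 4.** *Let the start be (2.2), with $\alpha+\gamma<1$ and $e^{\kappa_{k_2}}>\omega/(1-\gamma)$. For every $L>0$ there are $c,C>0$ such that, for all large $T$,*

$$cT^{-4/5}\le\mathcal M_T\le Cr_T,\qquad cT^{1/5}\le\mathcal D_T\le CTr_T .$$

*Here $r_T=(\log T/T)^{4/5}$ if (3.1) holds and $L\le L_0$, and $r_T=(\log T/T)^{3/4}$ otherwise. The upper bound for $\mathcal M_T$ is attained by $\hat g$ with $A=L$.*

The proof is in Appendix E. The condition on the largest knot says only that it exceeds the smallest possible GARCH variance.

## 4 Conclusions

Feedback turns a finite spline dictionary into a nonparametric model. Under (A1), its closure allows arbitrary dependence on all lags beyond the first. A bound on the budget makes this model estimable, and in the sharp case of Theorem 4 it is as hard, up to logarithms, as a classical univariate smoothing problem.

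Several questions remain. For a GARCH(1,1) start and a large budget, we do not close the gap between the exponents $3/4$ and $4/5$, and we give no numerical value for $L_0$. The knots and the start are fixed here, whereas AB estimate them. Finally, $\hat g$ solves a non-convex problem. We do not claim that greedy selection finds it, and its efficient computation is open.

## A Proof of Theorem 1

Identify a stationary process with its value at time $0$. We work in the affine space $g_0+L^2(\sigma(X_s:s\le-1))$. Let $\mathcal R$ be the closure of $\mathcal G$. Every increment in (2.3) belongs to $\mathcal H$, so $\mathcal R\subset g_0+\mathcal H$.

For the converse, we use the following criterion (Brezis, 1970; Martin, 1973). The flow $e^{sW}$ of a Lipschitz vector field $W$ on a Banach space maps a closed set $\mathcal R$ into itself for all $s\ge0$ if and only if

$$\operatorname{dist}(g+sW(g),\mathcal R)=o(s)\quad(s\downarrow0)\qquad\text{for every }g\in\mathcal R .$$

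Call a Lipschitz field *admissible* if its flow preserves $\mathcal R$ for all real $s$. We record four properties.

1. Each $V_d$ is admissible, since $g+sV_d(g)\in\mathcal R$ for $g\in\mathcal R$, by continuity.
2. Admissible fields form a vector space, since $e^{sW}e^{sW'}g=g+s(W+W')(g)+o(s)$.
3. A Lipschitz field that is a pointwise limit of admissible fields is admissible, by the criterion.
4. If $W$ and the constant field $\psi$ are admissible, so is $g\mapsto W(g+\psi)$. Its flow is $g\mapsto e^{sW}(g+\psi)-\psi$.

Let $\mathcal T$ be the vector space of bounded $\psi$ that are admissible as constant fields. The partition of unity shows that $\mathcal T$ contains every $a_i(X_{-1})$ and the constants.

The function $c_2$ is nonzero and compactly supported, so its Fourier transform has isolated zeros. A finite signed measure that annihilates all translates of $c_2$ must therefore vanish. Hence these translates span a dense subspace of $C_0(\mathbb R)$. By properties 1–4, the field $g\mapsto a_i(X_{-1})f(g(-1))$ is admissible for every $f\in C_c^\infty(\mathbb R)$.

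Take $\psi\in\mathcal T$ and $n\ge1$, and write $z=\psi(-1)$. By properties 2 and 4, the following field is admissible:

$$a_i(X_{-1})\sum_{l=0}^n(-1)^{n-l}\binom nl f(g(-1)+lz)=a_i(X_{-1})\,z^n\int_{[0,1]^n}f^{(n)}\Big(g(-1)+z\sum_{l=1}^n s_l\Big)ds .$$

Choose $f(y)=r^nf_1(y/r)$, where $f_1\in C_c^\infty(\mathbb R)$ and $f_1^{(n)}(0)=1$, and let $r\to\infty$. Dominated convergence and property 3 give $a_i(X_{-1})\psi(-1)^n\in\mathcal T$. By polarization,

$$a_i(X_{-1})\,\psi_1(-1)\cdots\psi_n(-1)\in\mathcal T\qquad\text{for all }\psi_1,\dots,\psi_n\in\mathcal T. \tag{A.1}$$

Taking $n=1$ and summing over $i$ shows that $\mathcal T$ is invariant under the lag. Thus $a_i(X_{-l})\in\mathcal T$ for all $l\ge1$. By (A.1), $\mathcal T$ contains $a_i(X_{-1})$ times any polynomial in the variables $a_{i'}(X_{-l})$, $l\ge2$.

These variables are bounded. They generate $\sigma(X_s:s\le-2)$ up to null sets, because the splines reproduce $\tau$ and $\tau$ is one-to-one on the support. Their polynomials are therefore dense in the corresponding $L^2$ space. So the closure of $\mathcal T$ contains $\mathcal H$. Since $g_0+\mathcal T\subset\mathcal R$, the theorem follows. □

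## B Proof of Proposition 1

Part (b) holds because $g(t)-g_0(t)$ is a function of $X_{t-1}$ and of $\mathcal F_{t-2}$-measurable variables.

For part (a), condition on $\mathcal F_{t-3}$ and put $z=(z_1,z_2)=(X_{t-1},X_{t-2})$. The vector $z$ has a bounded conditional density. It suffices to show that, for $\kappa\in\mathcal K$ and $\delta\le L_0$, the set $S=\{z:|g(t)-\kappa|\le\delta\}$ has area $O(\delta)$. We may assume that $S$ is nonempty and $L_0\le1$.

Put $w=\omega+\gamma v(t-2)$ and $w'=\omega+\gamma w$. Then

$$g_m(t-1)=\log(w+\alpha z_2^2)+q_m(z_2),$$

where $q_m$ is a combination of the $a_i$ whose coefficients have $\ell^1$-norm at most $L_0$. Moreover, $g(t)=G(z)+P(z)$, with

$$G(z)=\log(w'+\alpha z_1^2+\alpha\gamma z_2^2),\qquad P(z)=\sum_m\beta_ma_{i_m}(z_1)\,c_{j_m}(g_{m-1}(t-1)).$$

The function $P$ has Lipschitz constant $O(L_0)$. On $S$ we have $|G-\kappa|\le2L_0$. Hence $S$ lies in a fixed disc, and $w,w'$ lie in a fixed compact subset of $(0,\infty)$. We choose a small $\rho>0$, and then $L_0$ small relative to $\rho$.

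On the part of this disc where $|z|\ge\rho$, the radial derivative of $G$ is at least $c\rho$. The radial derivative of $G+P$ is then at least $c\rho/2$. Each ray meets this part of $S$ in length $O(\delta)$, so this part has area $O(\delta)$.

Suppose next that $S$ meets $D=\{|z|\le\rho\}$. Then $\omega+\gamma w=e^\kappa+O(\rho^2+L_0)$. Throughout $D$, we also have $g_m(t-1)=\log w+O(\rho^2+L_0)$. By (3.1), none of the $g_m(t-1)$ meets $\mathcal K$ on $D$.

The $a_i$ have Lipschitz derivatives near zero. It follows that $\nabla P$ has Lipschitz constant $O(L_0)$ on $D$. The Hessian of $G$ on $D$ is bounded below by a positive multiple of the identity, so $G+P$ is strongly convex there.

Use polar coordinates centred at the minimizer of $G+P$ over $D$. At radius $r$, the radial derivative is at least $cr$. On each ray, the integral of $r\,dr$ over $S\cap D$ is therefore at most $2\delta/c$. Thus $S\cap D$ also has area $O(\delta)$. □

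## C Proof of Theorem 2

### C.1 Compression of a sequence of up-dates

Let $\mu$ be a measure of mass at most 2 on pairs (input, time), whose $L^2$-norm satisfies $\|h(\cdot-1)\|_\mu\le2\|h\|_\mu$. Put

$$p_\mu(\delta)=\sup_{g\in\mathcal G(L)}\mu\{\operatorname{dist}(g(t-1),\mathcal K)\le\delta\}.$$

We write $C_L$ for constants of size at most $e^{C(1+L)}$, where $C$ depends only on the dictionary.

**Lemma 1.** *For every $n\ge2$ there is a finite set $\mathcal C_n$ of predictable rules, with $\log|\mathcal C_n|\le C_Ln\log n$, that has the following property. For every such $\mu$ and every $g\in\mathcal G(L)$, some $f\in\mathcal C_n$ satisfies*

$$\|f-g\|_\infty\le C_L/n,\qquad \|f-g\|_\mu\le C_L\big\{n^{-2}+n^{-3/2}p_\mu(1/n)^{1/2}\big\}. \tag{C.1}$$

*Proof.* Put $\delta=1/n$ and $Q=K(K+1)+1$, and define

$$\Gamma_{d,\xi}(f)=V_d\big(f+V_\xi(f)\big).$$

For $\|\xi\|_1\le1$, this map is $(2\Lambda+4\Lambda^2)$-Lipschitz in both $\|\cdot\|_\mu$ and $\|\cdot\|_\infty$.

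Let $\mathcal C_n$ consist of the rules obtained from $g_0$ by applying at most $2Ln+1$ maps of the form

$$f\mapsto f+\sum_{l=1}^Q\beta_l\Gamma_{d_l,\xi_l}(f). \tag{C.2}$$

Here $|\beta_l|\le L$, $\|\xi_l\|_1\le1$, and all numerical entries are multiples of $n^{-3}$. This set has the stated size and does not depend on $\mu$.

*Blocks.* Discard the zero steps of $g$ and divide the remaining steps into consecutive blocks. Each block is either a single step longer than $\delta$, or a maximal run of total length at most $\delta$. Two consecutive blocks have total length above $\delta$, so there are at most $2Ln+1$ blocks. A single step has the form (C.2), with $\xi=0$.

Consider a run $(d_l,\beta_l)$ applied to $f$. Let $\xi_l=\sum_{l'<l}\beta_{l'}e_{d_{l'}}$, where the $e_d$ are the unit vectors of $\mathbb R^K$. All intermediate fits are within $\delta$ of $f$. The fit before step $l$ is therefore within $\Lambda\delta^2$ of $f+V_{\xi_l}(f)$. Consequently, the run sends $f$ to

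$$f+\sum_l\beta_l\Gamma_{d_l,\xi_l}(f)+O(\delta^3), \tag{C.3}$$

with a uniform remainder.

*Random weights.* Consider the vectors $\beta'$ that satisfy $\beta_l'\beta_l\ge0$ for all $l$, together with

$$\sum_l|\beta_l'|=\sum_l|\beta_l|,\qquad \sum_{l:d_l=d}(\beta_l'-\beta_l)(1,\xi_l)=0\quad\text{for every }d. \tag{C.4}$$

They form a polytope containing $\beta$. It is defined by $Q$ linear equations in an orthant, so each vertex has at most $Q$ nonzero entries. Choose a random vertex $\beta'$ with mean $\beta$, independently for each run. Then

$$\Delta(f)=\sum_l(\beta_l'-\beta_l)\Gamma_{d_l,\xi_l}(f)$$

has mean zero.

For $d=(i,j)$, we have

$$\Gamma_{d,\xi}(f)(t)=a_i(X_{t-1})\,c_j\big(f(t-1)+V_\xi(f)(t-1)\big).$$

The quantity $V_\xi(f)(t-1)$ is linear in $\xi$, and is at most $\delta$ in absolute value when $\|\xi\|_1\le\delta$. As a function of such $\xi$, the displayed expression is always within $\Lambda\delta$ of a constant. If $\operatorname{dist}(f(t-1),\mathcal K)>\delta$, it is within $\Lambda\delta^2/2$ of an affine function. By (C.4), affine functions cancel. Hence

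$$|\Delta(f)(t)|\le\Lambda\delta^3+2\Lambda\delta^2\,\mathbf 1\{\operatorname{dist}(f(t-1),\mathcal K)\le\delta\}. \tag{C.5}$$

*Propagation.* Let $f_i\in\mathcal G(L)$ be the original fit before block $i$, and let $b_i$ be the length of that block. Let $H_i$ be the increment in (C.2) formed with the random weights. For a single long step, keep the original weight and put $\Delta_i=0$. For a run, put $\Delta_i=\Delta(f_i)$.

Round all entries towards zero to multiples of $n^{-3}$. The rounded maps produce fits $\tilde f_i$, the last of which lies in $\mathcal C_n$. By (C.3),

$$\tilde f_k-f_k=\sum_{i<k}\{H_i(\tilde f_i)-H_i(f_i)\}+\sum_{i<k}\Delta_i+O(C_Ln^{-2}). \tag{C.6}$$

The map $H_i$ is $Cb_i$-Lipschitz in both norms, and $\sum_ib_i\le L$.

By (C.5), $\sum_i\|\Delta_i\|_\infty\le C_L/n$. The discrete Gronwall inequality then gives the first bound in (C.1), for every realization of the weights.

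The $\Delta_i$ are evaluated at the nonrandom fits $f_i$, so they are independent and centred. Thus

$$\mathbb E\Big\|\sum_{i<k}\Delta_i\Big\|_\mu^2=\sum_{i<k}\mathbb E\|\Delta_i\|_\mu^2\le C_Ln\{\delta^6+\delta^4p_\mu(\delta)\}.$$

Take $\|\cdot\|_\mu$-norms and expectations in (C.6), and apply Gronwall's inequality again. The second bound in (C.1) holds in expectation, and hence for some realization. □

For parts (i) and (ii) of Theorem 2, take $\|\cdot\|_\mu=\|\cdot\|_2$. The lag is an isometry by stationarity. In general $p_\mu\le1$, so the covering radius is $O(n^{-3/2})$. Under (A2) we have $p_\mu(1/n)\le C_0/n$, so the radius is $O(n^{-2})$. Both parts follow.

### C.2 Moving a knot

Put $\kappa=\kappa_{k_2}$ and $q=c_{k_2}$. The derivative $q'$ has jumps $J_j$ at the two largest knots, and $J_{k_2}\ne0$. Both $q'$ and the piecewise second derivative $q''$ have bounded variation.

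Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi''|\le1$. Fix also

$$0<s_0\le\min\{1,\ L/(3K),\ \kappa-\kappa_{k_2-1}\}.$$

For $\delta=s_0/n$ and $i=0,\dots,n-1$, let

$$\phi_i(t)=\sum_{j=k_2-1}^{k_2}J_j\,\psi\Big(\frac{\kappa_j-g_0(t-1)}\delta-i\Big).$$

Note that $\sum_i|\phi_i|$ is bounded uniformly in $n$.

**Lemma 2.** *If $\delta\le\eta\le1$ and $\theta\in\{-1,1\}^n$, there is $g_\theta\in\mathcal G(L)$ such that*

$$\Big\|g_\theta-g_0-\eta\delta^2\sum_i\theta_i\phi_i\Big\|_\infty\le C\eta^2\delta^2,$$

*where $C$ depends only on the dictionary and $\psi$.*

*Proof.* Put $u(s)=\eta\delta^2\sum_i\theta_i\psi(s/\delta-i)$. Then $|u|\le\eta\delta^2$, $|u'|\le\eta\delta$ and $|u''|\le\eta$. Starting from $g_0$, solve

$$\partial_sg_s(t)=1+u''(s)\,q(g_s(t-1)),\qquad 0\le s\le s_0,$$

and then solve $\partial_sg_s=-1$ for a further time $s_0$.

By the partition of unity, both right-hand sides have the form $V_{\beta(s)}(g_s)$, with $\int\|\beta(s)\|_1ds\le3Ks_0\le L$. On each interval of a fine time grid, make the $K$ steps (2.3) with coefficients $\int\beta_d(s)\,ds$. This Euler scheme converges in $\|\cdot\|_\infty$, because the fields are bounded and Lipschitz. It therefore suffices to prove the bound for the endpoint of the differential equation.

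That endpoint is $g_0+h_{s_0}$, where $h_s=g_s-g_0-s$. With $y=g_0(t-1)$,

$$h_s(t)=\int_0^su''(r)\,q\big(y+r+h_r(t-1)\big)\,dr .$$

Define $h_s^1(t)=\int_0^su''(r)q(y+r)\,dr$ and $e_s=h_s-h_s^1$. Two integrations by parts give

$$h_s^1(t)=u'(s)q(y+s)+O(\eta\delta^2).$$

Put $p_r=u'(r)\,q(g_0(t-2)+r)$, so that $|p_r|\le\eta\delta$ and $h_r^1(t-1)=p_r+O(\eta\delta^2)$. The Lipschitz property of $q$ yields

$$e_s(t)=\int_0^su''(r)\{q(y+r+p_r)-q(y+r)\}\,dr+O\Big(\eta^2\delta^2+\eta\int_0^s\|e_r\|_\infty dr\Big).$$

The expression in braces differs from $q'(y+r)p_r$ by at most $\eta\delta$ times the variation of $q'$ on $[y+r-\eta\delta,\ y+r+\eta\delta]$. The integral of this variation over $r$ is $O(\eta\delta)$. So the replacement costs $O(\eta^3\delta^2)$. What remains is

$$\int_0^su''(r)u'(r)\,q'(y+r)\,q(g_0(t-2)+r)\,dr .$$

Here $u''u'$ is the derivative of $(u')^2/2$, and the other factor is bounded and has bounded variation. Integration by parts bounds the integral by $O(\eta^2\delta^2)$. Gronwall's inequality now gives $\|e_{s_0}\|_\infty=O(\eta^2\delta^2)$.

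Finally, extending $u$ by zero outside $[0,s_0]$,

$$h^1_{s_0}(t)=\sum_jJ_j\,u(\kappa_j-y)+\int_0^{s_0}u(r)q''(y+r)\,dr .$$

The sum equals $\eta\delta^2\sum_i\theta_i\phi_i(t)$. Since $\int\psi=0$, the primitive of $u$ is $O(\eta\delta^3)$. One more integration by parts bounds the last integral by $O(\eta\delta^3)$, which is $O(\eta^2\delta^2)$. □

Choose an interval $I\subset(0,1)$ on which $|\psi|$ is bounded away from zero, and put $D_i=\kappa-\delta(i+I)$. If $g_0(t-1)\in D_i$, then $|\phi_i(t)|\ge c$ and all other $\phi_{i'}(t)$ vanish. For a sufficiently small fixed $\eta$, Lemma 2 gives

$$|g_\theta(t)-g_{\theta'}(t)|\ge c\eta\delta^2\quad\text{if }\theta_i\ne\theta_i'\text{ and }g_0(t-1)\in D_i. \tag{C.7}$$

For $n\ge8$, the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides a set $\Theta$ of at least $2^{n/8}$ sign vectors, any two of which differ in at least $n/8$ places.

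Under the assumption of Theorem 2(iii), and for small $s_0$, each $D_i$ has probability at least $c/n$. The $g_\theta$ with $\theta\in\Theta$ are then separated by $cn^{-2}$ in $\|\cdot\|_2$. Taking $n$ of order $\varepsilon^{-1/2}$ proves part (iii). □

## D Proofs of Theorem 3 and Corollary 1

We use two elementary martingale bounds.

First, let $\phi(t)$ be predictable with $|\phi(t)|\le s$, and let $0<\zeta\le c/s$. Since $Z_t^2-1$ is centred and sub-exponential, the processes

$$\exp\Big\{\pm\zeta\sum_t(Z_t^2-1)\phi(t)-C\zeta^2\sum_t\phi(t)^2\Big\}$$

are supermartingales. With probability at least $1-2e^{-z}$, therefore,

$$\Big|\frac1T\sum_{t=1}^T(Z_t^2-1)\phi(t)\Big|\le C\zeta\|\phi\|_T^2+\frac z{\zeta T}. \tag{D.1}$$

Second, let $E_t\in\mathcal F_t$ and $p_t=\mathbb P(E_t\mid\mathcal F_{t-k})$. With probability at least $1-2ke^{-z}$,

$$\tfrac12\sum_tp_t-kz\le\sum_t\mathbf 1_{E_t}\le2\sum_tp_t+kz. \tag{D.2}$$

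To see this, apply Markov's inequality on each residue class modulo $k$. The relevant supermartingales are $\exp\{\sum\mathbf 1_{E_t}-(e-1)\sum p_t\}$ and $\exp\{(1-e^{-1})\sum p_t-\sum\mathbf 1_{E_t}\}$.

*Approximation on the sample.* Let $\mu$ be concentrated on the observed input. Give weight $1/T$ to each time $1\le t\le T$, and weight $2^{t-1}/T$ to each $t\le0$. This measure satisfies the conditions of Lemma 1, and $\|\cdot\|_T\le\|\cdot\|_\mu$. In general, (C.1) therefore holds with second bound

$$\varepsilon_n=Cn^{-3/2}.$$

Now assume (A2). The first bound in (C.1) provides a deterministic $(C/n)$-net in $\mathcal G(L)$, for $\|\cdot\|_\infty$, with at most $|\mathcal C_n|$ elements. For each element, apply (D.2) with $z=Cn\log T$ to the events that its lagged value is within $C/n$ of $\mathcal K$. The times $t\le3$ contribute at most $4/T$ to $\mu$. With probability at least $1-T^{-3}$, simultaneously for $2\le n\le2T$,

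$$p_\mu(1/n)\le C\{1/n+n\log T/T\}.$$

On this event we may take

$$\varepsilon_n=C\big\{n^{-2}+n^{-1}(\log T/T)^{1/2}\big\}.$$

*Chaining.* Let $n_0=\lceil(T/\log T)^{1/4}\rceil$ in the general case, and $n_0=\lceil(T/\log T)^{1/5}\rceil$ under (A2). Put $n_j=2^jn_0$, and stop at the first $J$ with $n_J\ge T$. Write

$$U(g)=\hat R(g)-R(g)=\frac1{2T}\sum_{t=1}^T(Z_t^2-1)\big\{e^{g_*(t)-\bar g(t)}-1\big\}.$$

For $g\in\mathcal G(L)$, let $f_j\in\mathcal C_{n_j}$ be its approximation from Lemma 1. This choice depends on the sample. The sets $\mathcal C_{n_j}$ do not, so we can apply (D.1) to all their elements in advance. Put $z_j=Cn_j\log T$, with $C$ large enough for the union bounds below.

Apply (D.1) to every element of $\mathcal C_{n_0}$, with a small constant $\zeta$ depending on $\eta$ and $A$. Since $\|\bar f_0-g_*\|_T^2\le CR(g)+2\varepsilon_{n_0}^2$, we obtain

$$|U(f_0)|\le\eta R(g)+C\{\varepsilon_{n_0}^2+n_0\log T/T\}\le\eta R(g)+Cr_T .$$

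For $j\ge1$, consider all pairs $(f,f')\in\mathcal C_{n_j}\times\mathcal C_{n_{j-1}}$ with $\|f-f'\|_\infty\le C/n_j$. Apply (D.1) to $\phi=e^{g_*-\bar f}-e^{g_*-\bar f'}$, with

$$\zeta=\min\big\{cn_j,\ (z_j/T)^{1/2}/\varepsilon_{n_j}\big\}.$$

The pair $(f_j,f_{j-1})$ is among them, and $\|f_j-f_{j-1}\|_T\le C\varepsilon_{n_j}$. Hence

$$|U(f_j)-U(f_{j-1})|\le C\varepsilon_{n_j}(n_j\log T/T)^{1/2}+C\log T/T .$$

In both cases, the sum over $j$ is at most $Cr_T+C(\log T)^2/T$.

Finally, $\|g-f_J\|_\infty\le C/T$. Except with exponentially small probability, $T^{-1}\sum_t|Z_t^2-1|\le3$. Thus $|U(g)-U(f_J)|\le C/T$.

There are $O(\log T)$ levels, and each fails with probability at most $T^{-3}$. This proves (3.2). Inequality (3.3) follows from

$$(1-\eta)R(\hat g)-Cr_T\le\hat R(\hat g)\le\hat R(g)+1/T\le(1+\eta)R(g)+Cr_T+1/T .$$

In the general case, $L$ enters only through fixed powers of $C_L$, which gives the last assertion of the theorem. □

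For Corollary 1, the remainder in (3.3) tends to zero because $L_T=o(\log T)$. By the Borel–Cantelli lemma, (3.3) holds almost surely for all large $T$. Each fixed $g\in\mathcal G$ eventually belongs to $\mathcal G(L_T)$. Moreover, $R(g)\le C_A\|g-g_*\|_T^2$, and the right-hand side converges to $C_A\|g-g_*\|_2^2$ by ergodicity. Theorem 1 completes the proof. □

## E Proof of Theorem 4

*Upper bounds.* Apply Theorem 3 with $A=L$. Under every $\mathbb P_g$ with $g\in\mathcal G(L)$, the conditional variance is at least $\omega e^{-L}$. The conditional densities are thus uniformly bounded, and Proposition 1(a) applies when (3.1) holds and $L\le L_0$.

Inequality (3.3) bounds $\mathcal M_T$, since the loss is at most $4L^2$ on the exceptional event. Under $\mathbb P_{g_0}$, inequality (3.2) gives

$$2\{\ell(g)-\ell(g_0)\}=-2T\hat R(g)\le CTr_T .$$

This statistic is always at most $\sum_t(L+Z_t^2)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$ to $\mathcal D_T$.

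*Occupation of the intervals $D_i$.* We use the family of Lemma 2 with $n=\lceil C_1T^{1/5}\rceil$, where $C_1\ge1$ is fixed below. Choose $s_0$ and $v^\circ$ so that

$$\omega/(1-\gamma)<v^\circ<e^{\kappa-s_0}.$$

Let $\mathbb P$ be $\mathbb P_{g_0}$ or any $\mathbb P_{g_\theta}$. Since $\|g_\theta-g_0\|_\infty\to0$ and $\alpha+\gamma<1$, we have $\sup_{t\le T}\mathbb E\,v(t)\le C_2$ for large $T$. By Markov's inequality, with probability at least $7/8$, at least half of the times $t\le T$ satisfy $v(t)\le16C_2$.

From such a time, a fixed number $k$ of sufficiently small innovations leads to $v(t+k)\le v^\circ$. This has conditional probability bounded away from zero. In that case $\omega+\gamma v(t+k)\le v^\circ$, so $g_0(t+k+1)$ has a conditional density bounded away from zero on $(\kappa-s_0,\kappa)$. Hence

$$\mathbb P\big(g_0(t+k+1)\in D_i\mid\mathcal F_{t-1}\big)\ge(c/n)\,\mathbf 1\{v(t)\le16C_2\}.$$

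Apply (D.2) with $z=\log T$, and take a union bound over $i$. For large $T$, the event

$$E=\big\{\text{for every }i,\ g_0(t-1)\in D_i\text{ for at least }cT/n\text{ times }1\le t\le T\big\}$$

has probability at least $3/4$. The constant $c$ does not depend on $\eta$ or $C_1$.

*Lower bound for $\mathcal M_T$.* On $E$, inequality (C.7) gives $\|g_\theta-g_{\theta'}\|_T\ge cn^{-2}$ for distinct $\theta,\theta'\in\Theta$. With $h=g_\theta-g_0$,

$$\mathrm{KL}(\mathbb P_{g_\theta}\,\|\,\mathbb P_{g_0})=\tfrac12\sum_t\mathbb E_{g_\theta}\big[e^{h(t)}-1-h(t)\big]\le CTn^{-4}.$$

This is at most $n/100$ if $C_1$ is large. By Fano's inequality, the average error probability of every test on $\Theta$ is at least

$$1-\frac{n/100+\log2}{(n/8)\log2},$$

which exceeds $3/4$ for large $T$.

Apply this to the test that selects the $g_\theta$ nearest to $\tilde g$ in $\|\cdot\|_T$. With average probability at least $1/2$, the test errs and $E$ occurs. Then $\|\tilde g-g_\theta\|_T\ge cn^{-2}/2$. Thus $\mathcal M_T\ge c'n^{-4}$, which is of order $T^{-4/5}$.

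*Lower bound for $\mathcal D_T$.* We work under $\mathbb P_{g_0}$, and the constants $c,C$ below do not depend on $\eta$. Put

$$S_i=\sum_{t=1}^T(Z_t^2-1)\phi_i(t).$$

Since $\mathbb P_{g_0}(E)\ge3/4$, we have $\mathbb ES_i^2\ge cT/n$.

Given $\mathcal F_{t-3}$, the variable $v(t)$ is a constant plus $\alpha X_{t-1}^2+\alpha\gamma X_{t-2}^2$. For $t\ge3$ it has a bounded conditional density, because the returns have a bounded joint density and the area of an ellipse is linear in the level. The number $N_i$ of times with $\phi_i(t)\ne0$ therefore satisfies $\mathbb EN_i^2\le C(T/n)^2$.

Rosenthal's martingale inequality (Hall and Heyde, 1980, Theorem 2.12) gives $\mathbb ES_i^4\le C(\mathbb EN_i^2+\mathbb EN_i)\le C(T/n)^2$. By Hölder's inequality,

$$\mathbb E|S_i|\ge(\mathbb ES_i^2)^{3/2}(\mathbb ES_i^4)^{-1/2}\ge c(T/n)^{1/2}.$$

By Lemma 2,

$$h=g_\theta-g_0=\eta\delta^2\Big(\sum_i\theta_i\phi_i+\eta\rho_\theta\Big),$$

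where each $\rho_\theta$ is predictable and bounded by $C$. The supermartingales behind (D.1), with $\zeta$ of order $(n/T)^{1/2}$, give

$$\mathbb E\max_{\theta\in\{-1,1\}^n}\Big|\sum_t(Z_t^2-1)\rho_\theta(t)\Big|\le C(Tn)^{1/2}.$$

Taylor's formula gives

$$2\{\ell(g_\theta)-\ell(g_0)\}\ge\sum_t(Z_t^2-1)h(t)-C\sum_tZ_t^2h(t)^2 .$$

Choose $\theta_i$ to be the sign of $S_i$, and take expectations. We obtain

$$\mathcal D_T\ge\eta\delta^2(Tn)^{1/2}(c-C\eta)-CT\eta^2\delta^4 .$$

Since $n\ge T^{1/5}$ and $\delta\le1/n$, we have $T\delta^4\le\delta^2(Tn)^{1/2}$. For a small fixed $\eta$, the right-hand side is therefore at least a positive multiple of $\delta^2(Tn)^{1/2}$, which is of order $T^{1/5}$. □
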